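# Anisotropic Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lasso version of Sparse Subspace Clustering (SSC) when each cluster is Gaussian with an arbitrary covariance, so that no split of the data into signal and noise is singled out. We show that the Lasso implicitly whitens each point by a ridge resolvent of its own cluster's unknown covariance. This yields a sufficient condition and a necessary condition for subspace detection whose leading constants agree. It follows that SSC can withstand correlated noise far larger than the signal, and that its set of successful tuning parameters can have arbitrarily many components.

## 1 Introduction

Subspace clustering groups points according to the low-dimensional subspace near which they lie. Lasso-SSC (Elhamifar and Vidal, 2013) regresses each point on all the others,

$$\min_c\ \|c\|_1+\frac\lambda2\|x_i-X_{-i}c\|^2, \tag{1.1}$$

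in the hope that only points from the cluster of $x_i$ are selected.

Wang and Xu (2013) analyzed this program by writing the data as signal plus noise and comparing an inradius $r$ with an incoherence $\mu$. They also observed that the algorithm is *agnostic* to the split. If a cluster has decaying singular values, any cut-off may be declared the subspace, and their guarantee applies as soon as one cut-off satisfies it. However, the discarded part must have norm $O(r^2)$, which in effect requires a spectral gap. Their observation raises a question:

> If the algorithm does not depend on a split into signal and noise, which property of the clusters does it depend on?

We answer this for Gaussian clusters with arbitrary covariances $\Sigma_\ell$. The parameter $\lambda$ selects a *resolution* $\theta$, and the dual certificate of a point $x$ in cluster $\ell$ is essentially

$$\nu\approx\lambda(I+\theta\Sigma_\ell)^{-1}x .$$

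Thus the Lasso damps every direction whose variance within the cluster exceeds $1/\theta$, although it knows neither the labels nor the covariances. Success is decided by an explicit inequality $\mu(\theta)<r(\theta)$, and we prove both directions.

The criterion gives noise tolerances for every noise covariance, many of them polynomially larger than those previously known. For flat noise of a given rank, orthogonal to the subspaces, it gives the exact tolerance, which jumps from $\infty$ to $1$ as the rank crosses the dimension of orthogonal subspaces. It also shows that the successful values of $\lambda$ need not form an interval.

Section 2 reviews related work and Section 3 fixes the model. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 lists what remains open.

## 2 Related works

### 2.1 Guarantees for subspace clustering

Soltanolkotabi and Candès (2012) introduced the sufficient condition $\mu<r$ for noiseless data. Wang and Xu (2013) extended it to adversarial and to spherically symmetric noise, and we use their dual certificate. Soltanolkotabi, Elhamifar and Candès (2014) handled white noise of constant level. Charles, Jalali and Willett (2017) improved the tolerance to non-spherical noise for random subspaces. For a different algorithm, which thresholds angles, Heckel and Bölcskei (2015) reached white noise of order $(n/d)^{1/4}$.

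Table 1 compares the guarantees for Lasso-SSC. We know of no earlier criterion for general covariances that is both necessary and sufficient.

| Noise covariance | This paper | Wang–Xu | Soltanolkotabi et al. | Charles et al. |
|---|---|---|---|---|
| White | $(n/d)^{1/4}$ | $n^{1/4}/\sqrt d$ | $1$ | $1/\sqrt d$ |
| Arbitrary | $1$ | $1/d$ | N.A. | $1/\sqrt d$ |
| Eigenvalues $\propto j^{-a}$, $a>1$ | $d^{(a-1)/2}$ | $1/d$ | N.A. | $1/\sqrt d$ |
| Rank $\le d/\mathrm{polylog}$ | unbounded | $1/d$ | N.A. | $1/\sqrt d$ |

*Table 1: Tolerated ratio of noise norm to signal norm, for well-separated $d$-dimensional subspaces of $\mathbb R^n$, up to logarithms. Earlier work draws the signal from the unit sphere of each subspace. Ours is Gaussian, with $d$ at least logarithmic.*

### 2.2 Exact analysis of the Lasso

Gaussian descriptions of the Lasso go back to Bayati and Montanari (2012) and Thrampoulidis, Oymak and Hassibi (2015). The comparison law in Section 5.3 has the form that their theory predicts. Celentano, Montanari and Wei (2023) allow correlated columns with a well-conditioned covariance. Here the *rows* are correlated, the condition number is unrestricted, and the residual must be controlled in the norm of a second, unrelated covariance.

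We therefore use the Kac–Rice formula. Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025) applied it to empirical risks at exponential scale, and Zhou (2014) derived Lasso densities from the optimality conditions for a fixed design. Our main technical step is an exact identity, (5.8), which makes the Kac–Rice bound lose only a polynomial factor.

The resolvent $(I+\theta\Sigma)^{-1}$ also describes the expected residual of a projection onto *independent* random vectors (Dereziński et al., 2020). The Lasso chooses its vectors adaptively.

## 3 Problem setup

**Notations.** There are $N$ points in $\mathbb R^n$, in $L\ge2$ clusters of sizes $N_\ell$, and $M:=nN$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathrm{sr}(B)=\|B\|_F^2/\|B\|^2$ for the stable rank.

**Method.** We solve (1.1) for every point, with one deterministic $\lambda>0$.

**Definition 1 (Wang and Xu, 2013).** The *LASSO subspace detection property* (SDP) holds at $\lambda$ if, for every $i$, the solutions of (1.1) are nonzero and supported on the cluster of $x_i$.

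The *fictitious problem* is (1.1) with the dictionary restricted to the cluster of $x_i$. We denote its solution by $c_i$, its residual by $e_i$, and its dual solution by $\nu_i=\lambda e_i$.

**Model of analysis.** The points are independent, and those of cluster $\ell$ have law $\mathcal N(0,\Sigma_\ell)$. The $\Sigma_\ell$ are arbitrary nonzero positive semidefinite matrices.

We fix $\epsilon\in(0,1/10]$ and a sufficiently large constant $K$ that depends only on $\epsilon$. We assume throughout that $N_\ell\ge K\log M$ for all $\ell$.

## 4 Main results

### 4.1 Arbitrary covariances

For a resolution $\theta\ge0$, let

$$R_\ell(\theta)=(I+\theta\Sigma_\ell)^{-1},\qquad \mathrm{df}_\ell(\theta)=\mathrm{tr}\,(I-R_\ell(\theta)),\qquad B_{\ell\ell'}(\theta)=\Sigma_{\ell'}^{1/2}R_\ell(\theta)\Sigma_\ell^{1/2}.$$

In particular $B_{\ell\ell}=\Sigma_\ell R_\ell$. The sampling density $\kappa_\ell(\theta)$ is $N_\ell/\mathrm{df}_\ell(\theta)$, truncated to the interval $[K,N_\ell]$.

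**Definition 2 (Effective inradius and incoherence).**

$$r_\ell(\theta)=\|B_{\ell\ell}(\theta)\|_F\sqrt{2\log\kappa_\ell(\theta)},\qquad \mu_{\ell\ell'}(\theta)=\|B_{\ell\ell'}(\theta)\|_F\sqrt{2\log(N_\ell N_{\ell'})}.$$

We also use the upper version

$$\bar\mu_\ell(\theta)=2\sqrt{\log N}\,\max_{\ell'\ne\ell}\Big(\|B_{\ell\ell'}(\theta)\|_F+K\sqrt{\log M}\,\|B_{\ell\ell'}(\theta)\|\Big).$$

As $\theta$ grows, $\kappa_\ell$, $r_\ell$ and both norms of $B_{\ell\ell'}$ are non-increasing, while $\mathrm{df}_\ell$ and $\mathrm{sr}(B_{\ell\ell})$ are non-decreasing. This is seen by diagonalizing $\Sigma_\ell$.

**Definition 3.** A resolution $\theta$ is *regular* for cluster $\ell$ if

$$K\log M\le \mathrm{df}_\ell(\theta)\le N_\ell/K\quad\text{and}\quad \mathrm{sr}(B_{\ell\ell}(\theta))\ge K\log M .$$

An interval $[\theta^-,\theta^+]$ *brackets* $\lambda$ for cluster $\ell$ if its endpoints are regular, $\lambda r_\ell(\theta^-)\ge1+\epsilon$, and $\lambda r_\ell(\theta^+)\le1-\epsilon$.

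**Theorem 4 (Implicit whitening).** Let $[\theta^-,\theta^+]$ bracket $\lambda$ for cluster $\ell$. With probability at least $1-1/N$, each point $x_i$ of that cluster has a resolution $\theta_i\in[\theta^-,\theta^+]$ such that $\big|\|c_i\|_0/\mathrm{df}_\ell(\theta_i)-1\big|\le\epsilon$ and, for every $\ell'$,

$$\big\|\Sigma_{\ell'}^{1/2}\big(\nu_i-\lambda R_\ell(\theta_i)x_i\big)\big\|\le\lambda\Big(\epsilon\|B_{\ell\ell'}(\theta_i)\|_F+K\sqrt{\log M}\,\|B_{\ell\ell'}(\theta_i)\|\Big).$$

In this norm the main term has size $\lambda\|B_{\ell\ell'}\|_F$. The relative error is therefore small whenever $\mathrm{sr}(B_{\ell\ell'})\gg\log M$.

**Theorem 5 (Sufficient condition).** Suppose each cluster $\ell$ has a regular resolution $\theta_\ell$ with

$$\frac{1+\epsilon}{r_\ell(\theta_\ell)}\le\lambda\le\min\Big\{\frac{1-\epsilon}{\bar\mu_\ell(\theta_\ell)},\ \frac1{\epsilon\, r_\ell(\theta_\ell)}\Big\}.$$

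Then SDP holds at $\lambda$ with probability at least $1-2N^{-\epsilon}$.

**Theorem 6 (Necessary condition).** Let $\ell\ne\ell'$ and $N_\ell\le N_{\ell'}^2$. Let $\Theta$ be an interval that brackets $\lambda$ for cluster $\ell$, or let $\Theta=[0,\infty)$ with $\lambda$ arbitrary. Suppose that for all $\theta\in\Theta$, both $B_{\ell\ell}(\theta)$ and $B_{\ell\ell'}(\theta)$ have stable rank at least $K\log M$, and

$$\mu_{\ell\ell'}(\theta)\ge(1+\epsilon)\,r_\ell(\theta).$$

Then SDP holds at $\lambda$ with probability at most $4N_\ell^{-\epsilon/3}$.

**Sharpness.** Suppose $N_\ell=N^{1-o(1)}$ for all $\ell$ and the stable ranks are $\gg\log M$. Then $\bar\mu_\ell=(1+o(1))\max_{\ell'\ne\ell}\mu_{\ell\ell'}$, so the two theorems meet on the regular range. One solves $r_\ell(\theta_\ell)=1/\lambda$ and checks whether

$$\max_{\ell'\neq\ell}\mu_{\ell\ell'}(\theta_\ell)<r_\ell(\theta_\ell)\quad\text{for all }\ell .$$

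This decides SDP, up to factors arbitrarily close to $1$ in $\lambda$ and in the inequality.

**Agnostic subspace clustering.** The criterion involves only the covariances of the observed points. It needs no cut-off, spectral gap or bound on a condition number.

### 4.2 Subspaces under colored noise

Let $P_\ell$ be the projection onto a $d$-dimensional subspace, and let

$$\Sigma_\ell=P_\ell/d+\Gamma,\qquad N_\ell=\kappa d,\qquad \alpha=\max_{\ell\ne\ell'}\|P_\ell P_{\ell'}\|_F^2/d .$$

The noise covariance $\Gamma$ has eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ and trace $\sigma^2$. Let $\theta_*$ be the largest $\theta\le d$ with $\sum_j\min\{1,\theta\gamma_j\}\le d$. Define

$$\tilde\gamma_j=\min\{\gamma_j,1/\theta_*\},\qquad \Delta=\sum_{j\le d}\tilde\gamma_j+d\sum_j\tilde\gamma_j^2 .$$

**Theorem 7 (Any noise covariance).** There is an absolute constant $C$ with the following property. If $d\ge C\log M$, $\kappa\ge C$ and

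$$\alpha+\Delta\le\frac1{C\log^2M},$$

then SDP holds at $\lambda=2\sqrt{d/\log\kappa}$ with probability at least $1-2N^{-1/10}$.

**Large eigenvalues are clipped.** White noise has $\Delta\le(\sigma^2+\sigma^4)d/n$. For general noise, put $\chi=\sum_j\min\{\gamma_j,1/d\}$. If $\chi\le1$, then $\theta_*=d$ and $\Delta\le2\chi$. The other rows of Table 1 follow from three bounds:

- $\chi\le\sigma^2$ always.
- $\chi\le q/d$ if $\Gamma$ has rank $q$, whatever its magnitude.
- $\chi=O_a\big((\sigma^2d)^{1/a}/d\big)$ if $\gamma_j\propto j^{-a}$ with $a>1$.

In the last case the tolerance *grows* with the subspace dimension. The same $\lambda$ serves every $\Gamma$.

**Comparison to thresholding.** Scale up a noise of rank $2\le q\ll d/\log^2M$. The angles between points converge to the angles between their noise vectors, which carry no information about the labels. Thresholding angles then fails, while Theorem 7 is unaffected.

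**Theorem 8 (Exact tolerance).** Let $\Gamma=\sigma^2P_0/q$, where $P_0$ projects onto a $q$-dimensional space orthogonal to all the subspaces. Let $N\to\infty$ with $L$ fixed, $d=N^{o(1)}$ and $\min\{d,q\}/\log M\to\infty$. Put

$$\Phi=2\alpha+\min\Big\{\frac{\sigma^4d}{q},\ \frac qd\Big\}.$$

If $\limsup\Phi<1$, some sequence $\lambda$ gives SDP with probability tending to $1$. If $\liminf\Phi>1$, the probability tends to $0$ for every sequence $\lambda$.

**The most harmful rank.** Take orthogonal subspaces. When $q/d$ stays below $1$, every noise level is tolerated. When it stays above $1$, the threshold is $\sigma=(q/d)^{1/4}$. The worst rank is just above $d$, where the tolerance equals the signal level.

### 4.3 The range of $\lambda$

**Theorem 9.** For every $J$ there is a sequence of two-cluster models, with parameters $\lambda_1<\dots<\lambda_{2J}$, for which the following holds with probability tending to $1$. SDP fails at $\lambda_1,\lambda_3,\dots,\lambda_{2J-1}$ and holds at $\lambda_2,\lambda_4,\dots,\lambda_{2J}$.

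**Tuning.** The set of successful $\lambda$ then has at least $J$ components. A failure at one non-trivial $\lambda$ does not rule out success at a larger one.

### 4.4 Geometric interpretation

The dual solution is the projection of $\lambda x$ onto the polar polytope of the other points in its cluster. Theorem 4 says that this polytope acts like the ellipsoid $\{\nu:\nu^T\Sigma_\ell\nu\le1/(2\log\kappa_\ell)\}$. Projection onto that ellipsoid has the form $\lambda(I+\theta\Sigma_\ell)^{-1}x$, where $\theta$ is the Lagrange multiplier. The equation $\lambda r_\ell(\theta)=1$ places a typical projection on the boundary.

## 5 Proof of the General Results

The proof has three steps:

1. Reduce SDP to statements about the fictitious problem (Section 5.1).
2. Compare the law of its solution with an explicit Gaussian law (Sections 5.2 and 5.3).
3. Locate the resolution and test the dual separation condition (Sections 5.4 to 5.6).

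Set $\eta=\epsilon^2/1000$ and $T=1/\eta$. The letter $C$ denotes absolute constants. Let $Z$ be standard normal and $p(t)=\mathbb P(|Z|>t)\le\exp(-t^2/2)$. For $\kappa\ge K$,

$$p\big((1-\eta)\sqrt{2\log\kappa}\big)>\frac4\kappa,\qquad p\big((1+\eta)\sqrt{2\log\kappa}\big)<\frac1{2\kappa}. \tag{5.1}$$

For a standard Gaussian vector $\mathbf g$ and a fixed matrix $B$, Gaussian concentration gives

$$\mathbb P\big(\big|\|B\mathbf g\|-\|B\|_F\big|>(y+1)\|B\|\big)\le2\exp(-y^2/2). \tag{5.2}$$

### 5.1 Optimality condition

**Lemma 10.** SDP holds if all $c_i\ne0$ and $|\langle\nu_i,x_j\rangle|<1$ for all $i,j$ in different clusters. It fails if some $c_i=0$, or if one of these absolute values exceeds $1$.

*Proof.* The first claim is the certificate lemma of Wang and Xu (2013, Section 5.1). Conversely, a solution of (1.1) supported on the correct cluster solves the fictitious problem, so its residual is $e_i$. Optimality in (1.1) then gives $|\langle\nu_i,x_j\rangle|\le1$ for every $j\neq i$. If $c_i=0$, that solution is zero too. ∎

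Now fix a point $x$ of cluster $\ell$ and drop the indices $i$ and $\ell$. Let $A$ hold the other $m=N_\ell-1$ points of the cluster. Restricting to the range of $\Sigma$, we may take $\Sigma=\mathrm{diag}(s_1\ge\dots\ge s_n>0)$. In this section $n$ is the rank of $\Sigma$, and $M$ is unchanged. Write

$$R_\theta=(I+\theta\Sigma)^{-1},\qquad H_\theta=I-R_\theta=\theta\Sigma R_\theta,\qquad \xi=\Sigma^{-1/2}x,\qquad G=\Sigma^{-1/2}A .$$

Almost surely the solution $c$ is unique and its support $S$ has size $k\le n$ (Tibshirani, 2013). With $v=\mathrm{sgn}(c_S)$, the optimality conditions are

$$x=e+A_Sc_S,\qquad A_S^Te=v/\lambda,\qquad \|A_{S^c}^Te\|_\infty\le1/\lambda. \tag{5.3}$$

### 5.2 A change of variables

For any pair $(e,c)$ with $e\neq0$ and $c\ne0$, define

$$\rho=1+\|c\|^2,\quad \tau=\|\Sigma^{1/2}e\|,\quad t=\frac1{\lambda\tau},\quad \omega=\frac{\Sigma^{1/2}e}\tau,\quad b=\frac{\|e\|^2}\tau .$$

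Let $\beta$ be the positive root of $\rho\beta^2-b\beta=k$, and put

$$\theta=\frac k{\beta\tau},\qquad g=\frac{\Sigma^{-1/2}(I+\theta\Sigma)e}{\sqrt\rho},\qquad h=tv+\beta c_S,\qquad h_0=t\|c\|_1+b-\beta .$$

Then $H_\theta g=\theta\tau\omega/\sqrt\rho$ and $\omega^Tg=(b+\theta\tau)/\sqrt\rho=\beta\sqrt\rho$. Consequently

$$e=\sqrt\rho\,R_\theta\Sigma^{1/2}g,\qquad \lambda t\sqrt\rho\,\|\Sigma R_\theta g\|=1, \tag{5.4}$$

$$g^TH_\theta g=k,\qquad \|H_\theta g\|=\frac k{\beta\sqrt\rho}. \tag{5.5}$$

We will show that $g$ behaves like a standard Gaussian vector. First we need crude bounds that hold for every $\Sigma$ and $\lambda$.

**Lemma 11.** There is a deterministic set $\mathcal R$ of pairs $(e,c)$ such that, with probability at least $1-M^{-4}$, either $c=0$ or the solution lies in $\mathcal R$. On $\mathcal R$, the quantities $\rho,t,\beta,\|g\|,\|h\|$ are at most $M^C$. Moreover, each of $\theta,\rho,t,\beta$ lies in a fixed interval whose endpoints have ratio at most $M^C$.

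*Proof.* Let $j_0=\min\{m,n\}$, and set $s_{m+1}=0$ if $m\ge n$. A $j\times j$ standard Gaussian matrix has least singular value below $y$ with probability at most $j^{3/2}y$. Indeed, some column must then lie within $y\sqrt j$ of the span of the others. So with probability at least $1-M^{-4}$:

- $\|[\xi,G]\|_F\le M$.
- The leading $j_0\times j_0$ block of $G$ has least singular value at least $M^{-7}$.
- If $n>m$, so does the matrix formed by the first $m+1$ rows of $[\xi,G]$.

Using the leading block, choose $c^0$ with $\|c^0\|\le M^8$ that fits the first $j_0$ coordinates of $x$ exactly. Comparing objective values gives

$$\|c\|_1+\tfrac\lambda2\|e\|^2\le M^C(1+\lambda s_{m+1}).$$

Also $\|e\|^2\ge s_{m+1}M^{-14}\rho$. Use the first term on the left if $\lambda s_{m+1}\le1$, and the second otherwise. In both cases $\rho\le M^C$.

Let $\tau_0=\max\{1/\lambda,s_{m+1}\}$. The coordinates of $\Sigma^{1/2}e=\Sigma(\xi-Gc)$ beyond $j_0$ have norm at most $s_{m+1}M\sqrt\rho$. Since $\|G^T\Sigma^{1/2}e\|_\infty\le1/\lambda$, inverting the leading block bounds the other coordinates. Hence $\tau\le M^C\tau_0$. In the other direction $\tau\ge s_{m+1}M^{-7}$, and (5.3) gives $\tau\ge1/(\lambda M)$ when $c\ne0$.

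Define $\mathcal R$ by these bounds on $\rho$ and $\tau$, together with $\|\Sigma^{-1/2}e\|\le M\sqrt\rho$. On $\mathcal R$ we have $b\le M\sqrt\rho$, so $\sqrt{k/\rho}\le\beta\le2M$. The remaining claims follow from the definitions. ∎

### 5.3 The law of the dual certificate

Call a matrix *listed* if it is $H_\vartheta^{1/2}$ or some $B_{\ell\ell'}(\vartheta)$. Here $\vartheta$ is either the random resolution $\theta$ or one of two values fixed in advance.

**Lemma 12.** Let $u=C_0\sqrt{\log M}$, where $C_0$ is a large absolute constant. With probability at least $1-M^{-3}$, either $c=0$ or the following hold for all listed $B$.

- **(P1)** $\big|\|Bg\|-\|B\|_F\big|\le u\|B\|$.
- **(P2)** $\|B(\xi-g/\sqrt\rho)\|\le\sqrt{1-1/\rho}\,\|B\|_F+u\|B\|$.
- **(P3)** $|\sqrt k-\sqrt{mp(t)}|\le u$.
- **(P4)** $\beta\|c\|\le\min\{\sqrt m,\sqrt{2mp(t)}/t\}+u$ and $\beta\|c\|_1\ge mp(t+1)-u\sqrt m$.
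- **(P5)** $t\|c\|_1\le\beta+u$.

*Proof.* **Step 1: the Kac–Rice formula.** Let $F$ be a $C^1$ Gaussian field from an open set $U\subset\mathbb R^j$ to $\mathbb R^j$. Suppose each $F(z)$ has a density $f_{F(z)}$, and almost surely all zeros of $F$ are nondegenerate. Then

$$\mathbb E\sum_{F(z)=0}W(z)=\int_U\mathbb E\big[\,|\det F'(z)|\,W(z)\mid F(z)=0\big]\,f_{F(z)}(0)\,dz \tag{5.6}$$

for bounded continuous functions $W$ of $z$ and the underlying Gaussian data (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4). Both sides define measures, so (5.6) extends to all Borel $W\ge0$.

Fix a support $S$ with $1\le k\le n$ and signs $v$. On the set $\{e\ne0,\ \mathrm{sgn}(c_S)=v\}$, take

$$F(e,c_S)=(x-e-A_Sc_S,\ A_S^Te-v/\lambda).$$

Here $|\det F'|=\det(A_S^TA_S)$, which is almost surely positive.

Let $W$ be the indicator of four conditions: $(e,c)\in\mathcal R$; $\|G_S\|\le M$; the last condition of (5.3); and failure of one of (P1)–(P5). Up to the exceptional event in the proof of Lemma 11, the probability to be bounded is at most the sum of (5.6) over $S$ and $v$. The columns outside $S$ are independent of $F$ and contribute the factor $(1-p(t))^{m-k}$.

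**Step 2: the density.** Let $\Pi=I-\omega\omega^T$. The equation $A_S^Te=v/\lambda$ reads $G_S^T\omega=tv$. Given this equation, $\xi-G_Sc_S$ is Gaussian with mean $-t\|c\|_1\omega$ and covariance $\omega\omega^T+\rho\Pi$. It must equal $\Sigma^{-1/2}e=b\omega+\sqrt\rho\,\Pi g$. Therefore

$$f_F(0)=\frac{\exp(-Q/2)}{(2\pi)^{(n+k)/2}\sqrt{\det\Sigma}\;\tau^k\rho^{(n-1)/2}},\qquad Q=kt^2+(t\|c\|_1+b)^2+\|\Pi g\|^2. \tag{5.7}$$

Now $\|g\|^2=\|\Pi g\|^2+\rho\beta^2$ and $\|h\|^2=kt^2+2\beta t\|c\|_1+(\rho-1)\beta^2$. Expanding $h_0^2$ gives the key identity

$$\|g\|^2+\|h\|^2+h_0^2-Q=2(\rho\beta^2-b\beta)=2k. \tag{5.8}$$

**Step 3: the conditional law.** Conditioning on $F=0$ fixes the row $\omega^T[\xi,G_S]$. It also fixes the product of $\Pi[\xi,G_S]$ with the vector $(1,-c_S)$. Gaussian regression gives

$$\xi=g/\sqrt\rho+h_0\omega+\sqrt{1-1/\rho}\;\zeta,\qquad\zeta\sim\mathcal N(0,\Pi). \tag{5.9}$$

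Choose an orthonormal basis $o_1,\dots,o_k$ of $\mathbb R^S$ with $o_j\perp c_S,v$ for $j\ge3$. Conditionally, the vectors $G_So_j$ with $j\ge3$ are independent $\mathcal N(0,\Pi)$. They are also independent of $\xi$ and of the vectors $G_So_j$ with $j\le2$.

We have $\det(A_S^TA_S)=\|A_So_1\wedge\dots\wedge A_So_k\|^2$, which is a positive semidefinite quadratic form in each factor. When $W=1$, the factors $a=A_So_j$ with $j\le2$ satisfy $aa^T\preceq M^2\Sigma$. The other factors have second moment at most $\Sigma$.

Condition on $\xi$ and on the factors with $j\le 2$, and replace the factors one at a time by independent $\mathcal N(0,\Sigma)$ vectors. By Cauchy–Binet, the expected determinant is at most

$$M^4\,k!\sum_{|E|=k}\prod_{j\in E}s_j\ \le\ M^4\,k!\,\theta^{-k}\det(I+\theta\Sigma). \tag{5.10}$$

**Step 4: the comparison law.** For fixed parameters $\psi=(\theta,\rho,t,\beta)$, consider

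$$e=\sqrt\rho\,R_\theta\Sigma^{1/2}\mathbf g,\qquad c_j=\mathrm{sgn}(\mathbf h_j)\,(|\mathbf h_j|-t)_+/\beta,$$

where $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^m$ are independent standard Gaussian vectors. On the stratum $(S,v)$, this probability law has density

$$f_\psi(e,c)=\frac{\det(I+\theta\Sigma)\,\beta^k\,(1-p(t))^{m-k}}{(2\pi)^{(n+k)/2}\sqrt{\det\Sigma}\;\rho^{n/2}}\exp\Big(-\frac{\|g\|^2+\|h\|^2}2\Big),$$

with $g$ and $h$ computed from $(e,c)$ using $\psi$.

Multiply (5.7), (5.10) and the factor $(1-p(t))^{m-k}$. Then use (5.8), the relation $\theta\tau=k/\beta$, and $k!\exp(k)/k^k\le3\sqrt k$. On $\mathcal R$, the integrand of (5.6) is at most

$$M^C\,f_{\psi(e,c)}(e,c)\,\exp(-h_0^2/2)\ \mathbb P\big(\text{one of (P1)–(P5) fails}\mid F=0\big). \tag{5.11}$$

**Step 5: freezing the parameters.** Cover the four intervals of Lemma 11 by geometric grids of ratio $1+\delta$, with $\delta=M^{-C_1}$. The product grid has at most $M^C$ points. Let $\psi'$ be the grid point nearest to $\psi(e,c)$.

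Passing from $\psi$ to $\psi'$ changes each coordinate of $g$ and $h$ by a factor $1+O(\delta)$. It multiplies each listed matrix on the right by a diagonal matrix $I+O(\delta)$. By concavity, it changes $1-p(t)$ by a factor $1+O(\delta)$.

By the bounds of Lemma 11, a large absolute $C_1$ therefore ensures two things on $\mathcal R$. First, $f_\psi\le2f_{\psi'}$. Second, if (P1), (P3) or (P4) fails at $\psi$, then it fails at $\psi'$ with $u/2$ in place of $u$.

Under the law $f_{\psi'}$, that failure has probability at most $CM\exp(-u^2/10)$:

- For (P1), apply (5.2).
- For (P3), $k$ is binomial with mean $mp(t')$. The Chernoff bound gives $\mathbb P(|\sqrt k-\sqrt{\mathbb Ek}|>y)\le2\exp(-y^2)$.
- For (P4), the two left sides are $1$-Lipschitz and $\sqrt m$-Lipschitz in $\mathbf h$. Moreover $\mathbb E(|Z|-t)_+\ge p(t+1)$, and $\mathbb E(|Z|-t)_+^2\le\min\{1,2p(t)/t^2\}$ because $p(t+y)\le\exp(-ty)p(t)$.

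It remains to treat (P2) and (P5). Where $|h_0|>u/2$, the factor $\exp(-h_0^2/2)$ is at most $\exp(-u^2/8)$. Where $|h_0|\le u/2$, (P5) holds because $b\ge0$. There (5.9) and (5.2) show that (P2) fails with conditional probability at most $CM\exp(-u^2/10)$.

Integrate (5.11), and sum over $S$, $v$ and the grid. Each $f_{\psi'}$ has total mass at most one over all the strata. The result is at most $M^C\exp(-u^2/10)$, with $C$ independent of $C_0$. Take $C_0$ large. ∎

### 5.4 Locating the resolution and avoiding trivial solutions

**Lemma 13.** Suppose $c\neq0$ and (P1)–(P5) hold.

- **(a)** $|\sqrt k-\sqrt{\mathrm{df}(\theta)}|\le u$ and $|\sqrt{mp(t)}-\sqrt{\mathrm{df}(\theta)}|\le2u$.
- **(b)** If $\mathrm{df}(\theta)\ge64u^2$, then $t\le(1+\eta)\sqrt{2\log\kappa(\theta)}$.
- **(c)** If $t\le T$, then $t\sqrt\rho$ is bounded by a constant depending only on $T$.
- **(d)** If $t>T$ and $\mathrm{sr}(\Sigma R_\theta)\ge K\log M$, then $\sqrt\rho\le1+\eta$. Moreover, with $B=B_{\ell\ell'}(\theta)$,
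$$\|\Sigma_{\ell'}^{1/2}(e-R_\theta x)\|\le3\eta\|B\|_F+2u\|B\|.$$

*Proof.* (a) Apply (P1) to $H_\theta^{1/2}$, and use (5.5) and (P3).

(b) Part (a) gives $p(t)\ge1/(2\kappa(\theta))$. Apply (5.1).

(c) This is clear if $\|c\|\le1$. Otherwise (P4) gives $\beta\le\beta\|c\|\le2\sqrt m$ and $\beta\|c\|_1\ge mp(T+1)/2$. Hence $\|c\|_1\ge\sqrt m\,p(T+1)\|c\|/4$. By (P5), $t\|c\|_1\le3\sqrt m$, so $t\|c\|\le12/p(T+1)$.

(d) Since $\mathrm{sr}(H_\theta^{1/2})\ge\mathrm{sr}(H_\theta)\ge K\log M$, (P1) and (5.5) give $\sqrt{k/\|H_\theta\|}\ge\sqrt{K\log M}-u$. By (P3) and (P4), $\beta\|c\|\le\eta\sqrt{2k}+2u$. Using (5.5) and $\|H_\theta g\|^2\le k\|H_\theta\|$, we get

$$\sqrt{1-1/\rho}=\frac{\|c\|}{\sqrt\rho}=\frac{\beta\|c\|\,\|H_\theta g\|}k\le\big(\eta\sqrt{2k}+2u\big)\sqrt{\frac{\|H_\theta\|}k}\le2\eta .$$

Thus $\sqrt\rho\le1+\eta$ and $\sqrt\rho-1/\sqrt\rho\le\eta$. Finally, (5.4) gives

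$$\Sigma_{\ell'}^{1/2}(e-R_\theta x)=(\sqrt\rho-1/\sqrt\rho)\,Bg-B(\xi-g/\sqrt\rho).$$

Apply (P1) and (P2). ∎

**Lemma 14.** Let $\theta^-$ be regular with $\lambda r(\theta^-)\ge1+\epsilon$. With probability at least $1-2M^{-3}$, we have $c\ne0$, (P1)–(P5) and $\theta>\theta^-$, and in addition:

- **(i)** If $\lambda r(\theta^-)\le1/\epsilon$, then $t>T$.
- **(ii)** If a given interval $[\theta^-,\theta^+]$ brackets $\lambda$, then $\theta<\theta^+$ and $t>T$.

*Proof.* Use $\theta^\pm$ as the two fixed values in Lemma 12.

*Non-triviality.* We have $c=0$ exactly when $\lambda\|A^Tx\|_\infty\le1$. Given $x$, this has probability $(1-p(z))^m$, where $z=1/(\lambda\|\Sigma\xi\|)$. By (5.2), outside probability $M^{-4}$,

$$\|\Sigma\xi\|\ge\|\Sigma R_{\theta^-}\xi\|\ge(1-\eta)\|\Sigma R_{\theta^-}\|_F .$$

Then $z\le(1-\eta)\sqrt{2\log\kappa(\theta^-)}$. By (5.1), $(1-p(z))^m\le\exp(-\mathrm{df}(\theta^-))\le M^{-K}$.

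*Lower bound on $\theta$.* Suppose $\theta\le\theta^-$. Lemma 13(a) gives $p(t)\le4/\kappa(\theta^-)$, so $t\ge(1-\eta)\sqrt{2\log\kappa(\theta^-)}$. Also $\|\Sigma R_\theta g\|\ge\|\Sigma R_{\theta^-}g\|\ge(1-\eta)\|\Sigma R_{\theta^-}\|_F$. Now (5.4) gives $1\ge(1-\eta)^2(1+\epsilon)$, which is false.

*Part (i).* Let $\vartheta\in\{\theta^-,\theta^+\}$ satisfy $\vartheta\le\theta$. Then $\|\Sigma R_\theta g\|\le\|\Sigma R_\vartheta g\|$, so (5.4) and (P1) give

$$\sqrt{2\log\kappa(\vartheta)}\le(1+\eta)\,t\sqrt\rho\;\lambda r(\vartheta). \tag{5.12}$$

If $\lambda r(\vartheta)\le1/\epsilon$, this forces $t\sqrt\rho\ge\epsilon\sqrt{\log K}$. For large $K$, Lemma 13(c) then gives $t>T$. The choice $\vartheta=\theta^-$ proves (i).

*Part (ii).* Suppose $\theta\ge\theta^+$. The same argument with $\vartheta=\theta^+$ gives $t>T$. Lemma 13(b) and (d) then turn (5.12) into $1\le(1+\eta)^3(1-\epsilon)$, which is false. So $\theta<\theta^+$. Lemma 13(a) now gives $p(t)\le4/K$, hence $t>T$. ∎

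**Proof of Theorem 4.** Combine Lemma 14(ii) with Lemma 13(a) and (d), and take a union bound over the cluster. ∎

### 5.5 Dual separation condition

**Proof of Theorem 5.** Apply Lemma 14(i) to every point, with $\theta^-=\theta_\ell$. Outside probability $1/N$, all $c_i$ are nonzero and Lemma 13(d) applies. For $\ell'\ne\ell$, (5.4), (P1) and monotonicity in $\theta$ give

$$\|\Sigma_{\ell'}^{1/2}\nu_i\|=\lambda\sqrt\rho\,\|B_{\ell\ell'}(\theta)g\|\le\frac{(1+\eta)\lambda\bar\mu_\ell(\theta_\ell)}{2\sqrt{\log N}}\le\frac{1-\epsilon/2}{2\sqrt{\log N}} .$$

A point $x_j$ of cluster $\ell'$ is independent of $\nu_i$. Given $\nu_i$, the product $\langle\nu_i,x_j\rangle$ is centered Gaussian, and the left side above is its standard deviation. So $|\langle\nu_i,x_j\rangle|\ge1$ has probability at most $N^{-2-2\epsilon}$. Sum over pairs and apply Lemma 10. ∎

### 5.6 Failure of dual separation

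**Proof of Theorem 6.** Write $B_\theta=B_{\ell\ell'}(\theta)$, $w_i=\Sigma_{\ell'}^{1/2}\nu_i$ and $z=\sqrt{2\log(N_\ell N_{\ell'})}$.

*Small $\lambda$.* Suppose $\Theta=[0,\infty)$ and $\lambda r(0)\le1-\epsilon/4$. Here $r(0)=\|\Sigma\|_F\sqrt{2\log N_\ell}$. By (5.2), outside probability $M^{-3}$,

$$\lambda\|\Sigma\xi\|\le(1-\epsilon/5)/\sqrt{2\log N_\ell}.$$

A given point therefore has $c\ne0$ with probability at most $2N_\ell^{-\epsilon/3}$, and Lemma 10 finishes this case.

In the remaining cases, we may assume that every point of cluster $\ell$ has $c_i\ne0$, satisfies (P1)–(P5), and has $\theta_i\in\Theta$. By Lemmas 10, 12 and 14, this costs probability at most $1/N$.

*The vectors $w_i$ are long.* By (5.4), (P1) and the hypothesis,

$$\|w_i\|=\frac{\|B_{\theta_i}g_i\|}{t_i\|\Sigma R_{\theta_i}g_i\|}\ge\frac{(1-2\eta)(1+\epsilon)}z\cdot\frac{\sqrt{2\log\kappa(\theta_i)}}{t_i}. \tag{5.13}$$

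We claim that

$$\|w_i\|\ge(1+\epsilon/2)/z. \tag{5.14}$$

If $\mathrm{df}(\theta_i)\ge64u^2$, this follows from Lemma 13(b). Otherwise $\Theta=[0,\infty)$, and $\|H_{\theta_i}\|\le\mathrm{df}(\theta_i)/(K\log M)\le\eta$. Then $\|B_{\theta_i}\|_F\ge(1-\eta)\|B_0\|_F$, and

$$\|w_i\|\ge\lambda\|B_{\theta_i}g_i\|\ge(1-\eta)^2\,\frac{\lambda\mu_{\ell\ell'}(0)}z\ge\frac{(1-\eta)^2(1+\epsilon)(1-\epsilon/4)}z .$$

This again gives (5.14).

*Case 1: some $t_i\le T$.* Since $\kappa\ge K$ and $z^2\le6\log N_{\ell'}$, (5.13) gives $\|w_i\|\ge1/\sqrt{\log N_{\ell'}}$. Condition on cluster $\ell$. The probability that $|\langle\nu_i,x_j\rangle|\le1$ for all $x_j$ in cluster $\ell'$ is at most

$$\exp\big(-N_{\ell'}\,p(\sqrt{\log N_{\ell'}})\big)\le1/N_\ell .$$

*Case 2: all $t_i>T$.* We first show that the $w_i$ are nearly orthogonal. Lemma 13(d) gives

$$\|w_i-\lambda B_{\theta_i}\xi_i\|\le4\eta\lambda\|B_{\theta_i}\|_F ,$$

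and (P1) gives $\|w_i\|\ge(1-\eta)\lambda\|B_{\theta_i}\|_F$.

The $\xi_i$ are independent standard Gaussian vectors. For $i\ne i'$ and fixed $\vartheta,\vartheta'$, the product $\langle B_\vartheta\xi_i,B_{\vartheta'}\xi_{i'}\rangle$ is Gaussian given $\xi_{i'}$, with standard deviation at most $\|B_\vartheta\|\,\|B_{\vartheta'}\xi_{i'}\|$. Take a union bound over pairs of points and pairs of grid values, and round as in Step 5 of Lemma 12. Outside probability $1/N$, for all $i\ne i'$,

$$|\langle B_{\theta_i}\xi_i,B_{\theta_{i'}}\xi_{i'}\rangle|\le u\|B_{\theta_i}\|\big(\|B_{\theta_{i'}}\|_F+u\|B_{\theta_{i'}}\|\big)\le\eta\|B_{\theta_i}\|_F\|B_{\theta_{i'}}\|_F .$$

Hence the cosine between $w_i$ and $w_{i'}$ is at most $10\eta$.

Condition on cluster $\ell$. The $N_\ell N_{\ell'}$ variables $\langle\nu_i,x_j\rangle/\|w_i\|$ are standard normal, with pairwise correlations at most $10\eta=\epsilon^2/100$. By Slepian's inequality, their maximum stochastically dominates

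$$\frac\epsilon{10}Z_0+\sqrt{1-\frac{\epsilon^2}{100}}\ \max_{1\le j\le N_\ell N_{\ell'}}Z_j ,$$

where the $Z_j$ are independent standard normals. Outside probability $2/(N_\ell N_{\ell'})$, we have $Z_0\ge-z$ and $\max_jZ_j\ge(1-\epsilon/4)z$. The displayed quantity then exceeds $z/(1+\epsilon/2)$. By (5.14), some $\langle\nu_i,x_j\rangle$ exceeds $1$.

In both cases Lemma 10 shows that SDP fails, outside total probability $4/N_\ell$. ∎

## 6 Proof of Results for Specific Models

### 6.1 Proof of Theorem 7 for any noise covariance

Take $\epsilon=1/10$ and $\theta=\theta_*\le d$. Write $P=P_\ell=UU^T$ with $U$ orthonormal, $P'=P_{\ell'}$, $\Sigma=\Sigma_\ell$ and $R=R_\ell(\theta)$. Put

$$R_\Gamma=(I+\theta\Gamma)^{-1},\qquad\tilde\Gamma=\Gamma R_\Gamma .$$

The $j$th eigenvalue of $\tilde\Gamma$ is at most $\tilde\gamma_j$.

**The inradius.** We have $\Sigma R=(I-R)/\theta$. Monotonicity and convexity of the matrix inverse give

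$$\Sigma R\succeq\tilde\Gamma,\qquad \Sigma R\succeq\frac P{2d},\qquad \Sigma R\preceq\tilde\Gamma+\frac{R_\Gamma PR_\Gamma}d. \tag{6.1}$$

It follows that $d/2\le\mathrm{df}_\ell(\theta)\le2d$. For the lower bound, use the second inequality if $\theta=d$. If $\theta<d$, use the first, together with $\sum_j\min\{1,\theta\gamma_j\}=d$.

Since $\|\tilde\Gamma\|_F^2\le\Delta/d$, (6.1) also gives

$$\frac1{2\sqrt d}\le\|\Sigma R\|_F\le\frac2{\sqrt d},\qquad\|\Sigma R\|\le\sqrt{\frac\Delta d}+\frac1d .$$

So for large $C$, the resolution $\theta$ is regular and $1.1\le\lambda r_\ell(\theta)\le10$.

**The incoherence.** Expand

$$\|B_{\ell\ell'}\|_F^2=\frac1d\,\mathrm{tr}(P'R\Sigma R)+\|\Gamma^{1/2}R\,\Gamma^{1/2}\|_F^2+\frac1d\|\Gamma^{1/2}RU\|_F^2 .$$

For the first term, use $R\Sigma R\preceq\Sigma R$, then (6.1), and then $R_\Gamma=I-\theta\tilde\Gamma$:

$$\mathrm{tr}(P'R\Sigma R)\le\mathrm{tr}(P'\tilde\Gamma)+\frac{\|P'R_\Gamma P\|_F^2}d\le\sum_{j\le d}\tilde\gamma_j+2\alpha+2d\sum_j\tilde\gamma_j^2 .$$

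The second term is at most $\sum_j\tilde\gamma_j^2$, because $R\preceq R_\Gamma$.

For the third term, the identity $RU=R_\Gamma U(I+\frac\theta dU^TR_\Gamma U)^{-1}$ gives

$$\|\Gamma^{1/2}RU\|_F^2\le\|\Gamma^{1/2}R_\Gamma U\|_F^2\le\mathrm{tr}(P\tilde\Gamma)\le\sum_{j\le d}\tilde\gamma_j .$$

Altogether $d\,\|B_{\ell\ell'}\|_F^2\le3(\alpha+\Delta)$. Bounding the operator norm by the Frobenius norm, we get, for large $C$,

$$\lambda\bar\mu_\ell(\theta)\le14K\sqrt{\alpha+\Delta}\,\log M\le0.9 .$$

Theorem 5 applies. ∎

### 6.2 Proof of Theorem 8 for the exact tolerance

Let $\gamma=\sigma^2/q$. For all $\ell,\ell'$, including $\ell'=\ell$,

$$B_{\ell\ell'}(\theta)=\frac{P_{\ell'}P_\ell}{d+\theta}+\frac{\gamma P_0}{1+\theta\gamma}.$$

Thus $\mathrm{sr}(B_{\ell\ell})\ge\min\{d,q\}$ and $\|B_{\ell\ell'}\|\le\|B_{\ell\ell}\|$, and $r_\ell$ does not depend on $\ell$. For a pair attaining $\alpha$,

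$$\frac{\|B_{\ell\ell'}\|_F^2}{\|B_{\ell\ell}\|_F^2}=\frac{\alpha+\varsigma(\theta)}{1+\varsigma(\theta)},\qquad\varsigma(\theta)=\frac qd\Big(\frac{\gamma(d+\theta)}{1+\theta\gamma}\Big)^2. \tag{6.2}$$

The function $\varsigma$ moves monotonically from $\sigma^4d/q$ at $\theta=0$ to $q/d$ at $\theta=\infty$. Its infimum is $\varsigma_*=\Phi-2\alpha$. The ratio (6.2) is non-decreasing in $\varsigma$, since $\alpha\le1$.

**Failure.** Suppose $\liminf\Phi>1$. For every $\theta$, the ratio (6.2) is at least $\Phi/(1+\Phi)>1/2$. Hence $\mathrm{sr}(B_{\ell\ell'})\ge\min\{d,q\}/2$. Since $\kappa_\ell(\theta)\le N_\ell=N_{\ell'}$, we also have $\mu_{\ell\ell'}^2/r_\ell^2\ge2\Phi/(1+\Phi)$. Apply Theorem 6 with $\Theta=[0,\infty)$ and a small fixed $\epsilon$.

**Success.** Suppose $\limsup\Phi<1$, and fix $\epsilon$ small relative to $1-\limsup\Phi$. Choose $\theta$ as follows.

- If $\gamma d\le1$, choose $\theta$ with $\mathrm{df}_\ell(\theta)=K\log M$. Then $\theta\gamma\le\theta/d\to0$.
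- If $\gamma d>1$, then $q/d=\varsigma_*<1$. Choose $\theta=d^2$, so that $d/2\le\mathrm{df}_\ell(\theta)\le2d$.

In both cases $\theta$ is regular, $\varsigma(\theta)=\varsigma_*+o(1)$, and $\log\kappa_\ell(\theta)=(1-o(1))\log N$. Therefore

$$\frac{\bar\mu_\ell(\theta)^2}{r_\ell(\theta)^2}\le\frac{2(\alpha+\varsigma_*)}{1+\varsigma_*}+o(1)\le\frac{1+\Phi}2+o(1).$$

Apply Theorem 5 with $\lambda=(1+\epsilon)/r_\ell(\theta)$. ∎

### 6.3 Proof of Theorem 9 for the range of $\lambda$

Let $D\to\infty$ through the integers, and take $\epsilon=1/10$ and $N_1=N_2=D^{2J+1}$. Each covariance has $2J$ nonzero eigenspaces. The $j$th has dimension $D^j$ and eigenvalue $s_j=D^{-3Jj}$.

For odd $j$, the eigenspace is common to the two clusters. For even $j$, each cluster has its own. Distinct eigenspaces are orthogonal and together span $\mathbb R^n$, so $\log M=O(\log D)$. This is a model of two orthogonal subspaces with decaying spectra and a common colored noise.

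Let $\theta=y/s_j$ with $y\in[1/2,2]$. The eigenvalues of $I-R_\ell(\theta)$ are $1-o(1)$ on earlier eigenspaces, $y/(1+y)$ on the $j$th, and at most $2D^{-3J}$ on later ones. So $\mathrm{df}_\ell(\theta)$ and $\mathrm{sr}(B_{\ell\ell}(\theta))$ are of order $D^j$, and $\theta$ is regular. Moreover,

$$r_\ell(\theta)=(1+o(1))\,\frac{s_jD^{j/2}}{1+y}\sqrt{2(2J+1-j)\log D}.$$

Set $\lambda_j=1/r_\ell(1/s_j)$, which increases with $j$. Then $\lambda_jr_\ell(\theta)\to2/(1+y)$, so the interval $[1/(2s_j),\,2/s_j]$ brackets $\lambda_j$.

For $\ell'\neq\ell$, the matrix $B_{\ell\ell'}$ is the restriction of $B_{\ell\ell}$ to the common eigenspaces.

If $j$ is odd, then $\|B_{\ell\ell'}\|_F/\|B_{\ell\ell}\|_F\to1$ uniformly on the bracket. So $\mathrm{sr}(B_{\ell\ell'})$ is of order $D^j$ and $\mu_{\ell\ell'}/r_\ell\ge\sqrt2-o(1)$. Theorem 6 shows that SDP fails at $\lambda_j$.

If $j$ is even, the same ratio of norms is $O(D^{-1/2})$, so $\lambda_j\bar\mu_\ell\to0$. Theorem 5 with $\theta_\ell=1/(2s_j)$ shows that SDP holds at $\lambda_j$.

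A union bound over the $2J$ values completes the proof. ∎

## 7 Conclusion and Future Directions

For Gaussian clusters, Lasso-SSC compares covariances after whitening them at a resolution chosen by $\lambda$. The geometric condition $\mu<r$ has a version at each resolution. That version needs no split into signal and noise, and it is sharp in its leading constant.

The sharp description assumes an effective dimension that is at least logarithmic, and a solution that uses a small fraction of its cluster. The constant $K(\epsilon)$ produced by the proof is very large. Lemma 12 also covers dense solutions, but sharp constants there would need the joint law of two dual vectors.

Other open directions are non-Gaussian clusters, normalized data, and data-driven choices of $\lambda$. Our results concern subspace detection, and do not address connectivity within a cluster.
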